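# Deterministic Context-Free Language Distance: Almost-Everywhere Equivalence Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the distance between two deterministic context-free languages can be computed. By a theorem of Sénizergues, one can decide whether two deterministic pushdown automata (with $\epsilon$-moves) agree on all strings. We prove that one cannot decide whether they agree on almost all strings. This holds over a binary alphabet, even when the density of the symmetric difference is known to exist.

The Cesàro Jaccard distance of Parker, Yancey and Yancey cannot be approximated for these automata. Over a three-letter alphabet, no algorithm that halts on every input separates the pairs at distance $0$ from the pairs at distance $1$.

Both results come from a phase transition for two random walks driven by the same noise. The walks meet almost surely if and only if a correlation parameter is at least $1/9$, and a halting computation can move the parameter to either side of this value.

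## 1 Introduction

We study how far apart two deterministic context-free languages are. Two parsers that are not equivalent may still disagree on only a vanishing fraction of their inputs, and it is natural to ask for a test of this. Parker, Yancey and Yancey [12] constructed a suitable distance for regular languages, the Cesàro Jaccard distance $J_C$. They asked of a distance that it exist and that it be computable from the automata, and they named context-free languages as a direction for extension.

For arbitrary context-free languages even equality is undecidable. Deterministic pushdown automata (DPDAs) are a more promising class, because their equivalence problem is decidable [13]. The simplest question about distance is then whether
$$\lim_{n\to\infty}\frac{|(L_1\triangle L_2)\cap\Sigma^n|}{|\Sigma|^n}=0 .$$
When this holds we say that $L_1$ and $L_2$ *agree almost everywhere*.

We prove the following for DPDAs, which as usual may make $\epsilon$-moves.

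1. Almost-everywhere agreement is undecidable. It is not even recursively enumerable, so it has no sound and complete effective proof system.
2. No algorithm that halts on all inputs approximates $J_C$, wherever it exists, with error less than $1/2$. The constant answer $1/2$ is therefore optimal.
3. The relation $J_C=0$ is neither recursively enumerable nor co-recursively enumerable.

The usual kind of reduction is not available. It would make two languages differ exactly when some machine halts, and decidability of equivalence forbids this. Our idea has two parts. First, a halting computation can slightly change the *correlation* between two pushdown automata that read the same random string. Second, the automata can be placed exactly at a critical point, where any change of correlation determines whether they eventually reach the same configuration.

Section 2 reviews earlier work and fixes notation, with the distances collected in Table 1. Section 3 states the main theorems. Section 4 proves the phase transition and does not involve automata. Section 5 builds the automata and completes the proofs, and Section 6 lists open questions.

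## 2 Background

### 2.1 Related Work

Parker, Yancey and Yancey [12] prove that $J_C$ exists for every pair of regular languages, and they relate it to entropy. Fisman and Meirom [5] discuss this distance and develop an alternative that takes the similarity of individual strings into account.

Nakamura [11] studies almost-everywhere agreement under the name *p-equivalence*. He asks whether it differs from equivalence in decidability or complexity, and he finds no difference for finite automata and regular expressions. Theorem 4, together with Sénizergues's theorem [13], shows that the two problems differ in decidability for DPDAs.

The density of an unambiguous context-free language is algebraic when it exists (Berstel [2]). The closest negative result is due to Kozik [8]. He shows that it is undecidable whether one language *has* a relative density in another, even for $LL(k)$ grammars. In Theorem 4 all the limits exist, and the question is whether they vanish.

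Inclusion and disjointness of DPDAs have long been known to be undecidable [6]. This makes $J_C=1$ undecidable for a simple reason. If $K_1,K_2$ are nonempty and avoid the letter $\#\in\Sigma$, then $K_1\#\Sigma^*$ and $K_2\#\Sigma^*$ are at distance $1$ exactly when $K_1\cap K_2=\emptyset$. However, a long common string changes that distance very little, so this says nothing about approximation or about distance $0$. Fernau, Wolf and Yamakami [4] use disjointness to show that the existence of a synchronizing word for a DPDA is undecidable. Our argument instead turns on whether a random input merges two configurations with probability one.

The probabilistic construction draws on three sources. Krishnapur and Peres [9] found that two independent walks on a comb collide only finitely often, although each is recurrent. Hajri and Raimond [7] study Brownian motions on a star graph with a separate noise on each ray, and analyze them through oblique reflection in a quadrant. The exponent and harmonic function for oblique reflection in a wedge come from Varadhan and Williams [15], and the corresponding Lyapunov method for lattice walks is developed in [1]. We prove the wedge estimates that we need directly.

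### 2.2 Definitions and Notation

For a language $L\subseteq\Sigma^*$, write $W_n(L)$ for its strings of length $n$ and $W_{\le n}(L)$ for its strings of length at most $n$. The *density* of $L$ is $\lim_n |W_n(L)|/|\Sigma|^n$, when this limit exists. Table 1 gives the distances from [12], with the convention $0/0=0$.

| Symbol | Name | Definition |
|---|---|---|
| $J'_n(L_1,L_2)$ | $n$ Jaccard distance | $\lvert W_n(L_1\triangle L_2)\rvert\,/\,\lvert W_n(L_1\cup L_2)\rvert$ |
| $J_n(L_1,L_2)$ | $n_\le$ Jaccard distance | $\lvert W_{\le n}(L_1\triangle L_2)\rvert\,/\,\lvert W_{\le n}(L_1\cup L_2)\rvert$ |
| $J_C(L_1,L_2)$ | Cesàro Jaccard distance | $\lim_n\frac1n\sum_{k=1}^nJ_k(L_1,L_2)$ |

**Table 1.** The three Jaccard distances.

Each $J_n$ is an average of $J'_0,\dots,J'_n$ with weights $|W_k(L_1\cup L_2)|$. This gives the following fact, which lets us work with $J'_n$ throughout.

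**Fact 1.** If $L_1\cup L_2$ is infinite, then all limit points of $J_n$ and of $\frac1n\sum_{k\le n}J_k$ lie between $\liminf J'_n$ and $\limsup J'_n$.

A DPDA accepts by final state. We write stacks with the top on the right and a bottom marker $\bot$ on the left.

A *two-counter machine* $M$ has finitely many states, including a start state and halting states *yes* and *no*. It has a finite nonempty set $I$ of transitions. Each transition increments a counter, decrements a positive counter, or verifies that a counter is zero. Both counters start at zero. Exactly one transition applies in each non-halting configuration, and none leaves a halting state. These machines simulate Turing machines [10], with the following standard consequence.

**Fact 2.** No decidable set contains every machine that answers yes and no machine that answers no. For either answer, the set of machines that do not halt with that answer is not recursively enumerable.

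We write $f\asymp g$ if $f/g$ lies between two positive constants. Constants, including $c$ and $C$, may change from line to line and may depend on the machine and on the parameter $\rho$ below.

The *lazy walk* on $\mathbb Z$ has steps $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The *reflected walk* starts at $0$, always steps from $0$ to $1$, and otherwise takes fair $\pm1$ steps. Let $V(t)$ count its visits to $0$ at times $0,\dots,t-1$. We use the following standard estimates; see [14].

**Fact 3.** For $t\ge1$, a lazy walk started at $z$ avoids $0$ up to time $t$ with probability at most $C|z|/\sqrt t$. Also $\mathbb E V(t)\le C\sqrt t$, and $\mathbb P(V(t)\le k)\le Ck/\sqrt t$ for $k\ge1$.

## 3 Jaccard Distances of Pushdown Languages

The first theorem concerns density among all binary strings.

**Theorem 4.** *From a two-counter machine $M$ one can construct DPDAs over $\{0,1\}$ whose languages $A$ and $B$ satisfy the following.*

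1. *The density $\delta$ of $A\triangle B$ exists, and $J_C(A,B)=2\delta/(1+\delta)$.*
2. *We have $\delta>0$ if and only if $M$ answers no.*

A positive $\delta$ may be very small. The Jaccard distance measures $A\triangle B$ relative to $A\cup B$, and this allows the gap to be widened as far as possible.

**Theorem 5.** *From a two-counter machine $M$ one can construct DPDAs over $\{0,1,\#\}$ whose languages $A'$ and $B'$ are infinite and satisfy the following.*

1. *If $M$ answers yes, then $J'_n(A',B')\to0$, and so $J_C(A',B')=0$.*
2. *If $M$ answers no, then $J'_n(A',B')\to1$, and so $J_C(A',B')=1$.*
3. *If $M$ does not halt, then $\liminf_nJ'_n(A',B')>0$.*

**Corollary 6.** *The following hold for pairs of DPDAs.*

1. *Almost-everywhere agreement is not recursively enumerable. It is undecidable even under the promise that the symmetric difference has a density.*
2. *No decidable set contains all pairs with $J_C=0$ and no pair with $J_C=1$. In particular, no algorithm halts on every pair and returns a rational $q$ with $|q-J_C|<1/2$ whenever $J_C$ exists.*
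3. *Neither the set of pairs with $J_C=0$ nor its complement is recursively enumerable.*

**Proof.** Part (1) follows from Theorem 4 and Fact 2. Part (2) follows from Theorem 5 and Fact 2, since the test $q<1/2$ would separate the two sets. For part (3), $J_C(A,B)=0$ exactly when $M$ does not answer no. By Fact 1, $J_C(A',B')$ exists and equals $0$ exactly when $M$ answers yes. Now apply Fact 2. ∎

The proofs of Theorems 4 and 5 are deferred to Sections 5.2 and 5.3, because they depend on the random process studied next.

## 4 Two Walkers on a Comb

### 4.1 Cards and Walkers

Our comb has a *spine* $\mathbb Z$ and four infinite *teeth*, numbered $1$ to $4$, at each integer. A position consists of a coordinate $z\in\mathbb Z$, a height $h\ge0$ and, if $h>0$, a tooth number $j$. The spine is the set where $h=0$, and the *origin* is the position $z=h=0$.

**Definition 7 (Card, Walker).** Let $0<\rho<1$. A *card with correlation $\rho$* is a tuple $(\xi,e_0,e_1,\eta)$ of four independent random variables such that:

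- $\xi\in\{-1,1\}^4$, with $\mathbb E\xi_j=0$ and $\mathbb E\xi_j\xi_k=\rho$ for all $j\ne k$;
- $e_0$ and $e_1$ are uniform on $\{1,2,3,4\}$;
- $\eta$ is a step of the lazy walk.

A *walker* responds to a card as follows. On tooth $j$, it adds $\xi_j$ to its height. On the spine, it takes the tooth number $e_0$ if $z=0$ and $e_1$ if $z\ne0$, then adds $\eta$ to $z$ and sets its height to $1$.

Suppose a walker starts on the spine and reads independent, identically distributed cards. Its height is then a reflected walk, and its successive positions on the spine form a lazy walk. It therefore visits the origin infinitely often, whatever the value of $\rho$.

Now give the *same* cards to two walkers. The first starts on the spine at $z=d$ and the second starts at the origin. Let $\mu_d\in\{0,1,\dots,\infty\}$ be the first time at which both are at the origin. From then on they coincide.

**Theorem 8.** *The meeting time $\mu_d$ satisfies the following.*

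1. *If $\rho<1/9$, then $\mathbb P(\mu_d<\infty)<1$ for $d\neq0$, and $\mathbb P(\mu_d<\infty)\to0$ as $d\to\infty$.*
2. *If $\rho\ge1/9$, then $\mu_d<\infty$ almost surely for every $d$.*
3. *If $\rho=1/9$, there is $c>0$ such that $\mathbb P(\mu_d>n)\ge c\,\frac{\log d}{\log n}-\frac1n$ whenever $2\le d\le n$.*
4. *If $\rho>1/9$, then $\max_{|d|\le m}\mathbb P(\mu_d>m^{25})\to0$ as $m\to\infty$.*

To see where the threshold comes from, cut time into *episodes* at the moments when both walkers are on the spine. At such a moment, call the difference of their $z$-coordinates the *offset*. An episode is *free* if exactly one walker begins it at the origin, and *locked* otherwise.

In a locked episode the walkers take the same tooth number and the same $\eta$. They return to the spine together, and the offset is unchanged. In a free episode they may take different tooth numbers. Each can then visit the spine many times alone, and each such visit adds a random step to the offset. The offset thus performs a heavy-tailed random walk whose exponent depends on $\rho$. We will show that it is recurrent exactly when $\rho\ge1/9$.

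### 4.2 Free Episodes

Consider a free episode, and condition on everything before it. On its first card one walker uses $e_0$ and the other uses $e_1$, so their tooth numbers are independent and uniform. Before each later card of the episode, at most one walker is on the spine. If one is, call the step *solo*, and let $e$ be whichever of $e_0,e_1$ that walker uses. At other steps put $e=e_1$. Let $\Lambda$ be the number of solo steps in the episode.

The choice between $e_0$ and $e_1$ depends only on earlier cards. Hence the triples $(\xi,e,\eta)$ are independent and identically distributed, with independent components and with $e$ uniform. The heights and tooth numbers during the episode are functions of the initial tooth numbers and the pairs $(\xi,e)$. Their law therefore does not depend on the past, and *they are independent of the variables $\eta$*.

The two heights $x$ and $y$ always have the same parity. Omit the times at which both walkers are on teeth with the same number. What remains is a Markov chain $Q$ on pairs $(x,y)$, absorbed at $(0,0)$, with these transitions.

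- From an *interior* state, where $x,y>0$, the coordinates take $\pm1$ steps with mean zero and correlation $\rho$. Thus both go up with probability $(1+\rho)/4$, and both go down with the same probability.
- From a *boundary* state $(x,0)$ with $x\ge2$, the chain moves to each of $(x+1,1)$ and $(x-1,1)$ with probability $3/8$. It moves to each of $(x,0)$ and $(x-2,0)$ with probability $1/8$. The boundary states $(0,y)$ are symmetric.

To verify the second rule, note that the heights first become $(x\pm1,1)$. Independently of the sign, the tooth numbers agree with probability $1/4$. In that case the heights move in parallel until they reach $(x\pm1-1,0)$.

The chain starts at $(1,1)$ with probability $3/4$ and at $(0,0)$ otherwise. The variable $\Lambda$ is the number of steps it takes from boundary states.

Define $\kappa$, $\omega$ and $\alpha$ by
$$\kappa=\sqrt{\frac{1+\rho}{1-\rho}},\qquad \omega=\arctan\kappa,\qquad \alpha\omega=\arctan\frac{2\kappa^2-1}{3\kappa}. \tag{1}$$

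**Lemma 9.** *We have $0<\alpha<1$, and $\alpha-\frac12$ has the same sign as $\rho-\frac19$.*

**Proof.** Since $\kappa>1$, we have $0<(2\kappa^2-1)/(3\kappa)<\kappa$, which gives the first claim. Put $\gamma=\sec\omega=\sqrt{2/(1-\rho)}$. Then $\kappa^2=\gamma^2-1$ and $\tan(\omega/2)=(\gamma-1)/\kappa$, so
$$\tan(\alpha\omega)-\tan(\omega/2)=\frac{\gamma(2\gamma-3)}{3\kappa}.$$
Finally, $\gamma$ increases with $\rho$ and equals $3/2$ at $\rho=1/9$. ∎

The next lemma is the main estimate.

**Lemma 10.** *A free episode ends almost surely, and $\mathbb E\min(\Lambda,R)\asymp R^{1-\alpha}$ for real $R\ge1$.*

**Proof.** We may assume that $Q$ starts at $(1,1)$. Since $\mathbb P(\Lambda\ge1)>0$ and the expectation is monotone in $R$, it suffices to treat large integers $R$.

Put $S=x+y$, and let $T$ be the first time at which $S=0$ or $S\ge R$. The state $(0,0)$ is accessible from every state, so $\mathbb ET<\infty$. For the same reason, the expected number of visits to any fixed state other than $(0,0)$ is finite. Let $p(R)=\mathbb P(S_T\ge R)$.

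**Step 1: drifts.** Represent $(x,y)$ by the complex number
$$\zeta=(x+y)+i\kappa(x-y)=re^{i\vartheta}.$$
The quadrant becomes the wedge $|\vartheta|\le\omega$, and $r\asymp S$. From an interior state the increment of $\zeta$ has mean zero. Its real and imaginary parts are uncorrelated, and both have variance $2(1+\rho)$.

On the side $y=0$, where $\vartheta=\omega$, the mean increment of $(x,y)$ is $(-\frac14,\frac34)$. So the mean increment of $\zeta$ is $\frac12-i\kappa$. Its radial and angular components are the real and imaginary parts of
$$\left(\tfrac12-i\kappa\right)e^{-i\omega}=-\tfrac32\sin\omega\,\bigl(\tan(\alpha\omega)+i\bigr),$$
where we used (1).

For $0<a,b<1$, consider $F=r^b\cos(a\vartheta)$, with value $0$ at $(0,0)$. On the wedge $F\asymp r^b$, and its derivatives of order $k$ are $O(r^{b-k})$. The jumps of $Q$ are bounded. By Taylor's theorem, the *drift* of $F$, meaning its expected change in one step, is
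$$(1+\rho)(b^2-a^2)\cos(a\vartheta)\,r^{b-2}+O(r^{b-3}) \tag{2}$$
at interior states, and
$$\tfrac32\sin\omega\,\cos(a\omega)\bigl[a\tan(a\omega)-b\tan(\alpha\omega)\bigr]r^{b-1}+O(r^{b-2}) \tag{3}$$
at boundary states. Formula (3) holds on both sides of the wedge because $F$ is even in $\vartheta$.

Let $f=r^\alpha\cos(\alpha\vartheta)$. Both main terms vanish for $f$, so its drift is $O(r^{\alpha-3})$ in the interior and $O(r^{\alpha-2})$ on the boundary.

Let $g=r^{\alpha/2}\cos(a\vartheta)$, where $a\in(\alpha/2,\alpha)$ is close enough to $\alpha/2$ that $a\tan(a\omega)<\frac\alpha2\tan(\alpha\omega)$. For large $r$, the drift of $g$ is at most $-cr^{\alpha/2-2}$ in the interior and at most $-cr^{\alpha/2-1}$ on the boundary. These terms dominate the drift of $f$. Hence there is $R_0$ such that, wherever $S>R_0$:

- $f+g$ has nonpositive drift;
- $f-g$ has nonnegative drift;
- $f+g\asymp S^\alpha$ and $f-g\asymp S^\alpha$.

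**Step 2: $p(R)\asymp R^{-\alpha}$.** The expected number of steps taken from states with $0<S\le R_0$ is finite. Summing drifts up to time $T$ therefore gives $\mathbb E(f+g)(Q_T)\le C$, uniformly in $R$. Since $f+g\geq0$, it follows that $p(R)\le CR^{-\alpha}$. In particular, $Q$ is absorbed almost surely. Each omitted parallel stretch is almost surely finite, so the episode ends almost surely.

For the lower bound, let $m_0\ge0$ be the maximum of $f-g$ on $\{S\le R_0\}$. Fix a state $(k,k)$ at which $f-g\ge m_0+1$. Start the chain there, and stop it when $S\le R_0$ or $S\ge R$. Optional stopping gives
$$m_0+1\le m_0+CR^\alpha\,\mathbb P(\text{the chain stops with }S\ge R).$$
The chain goes directly from $(1,1)$ to $(k,k)$ with positive probability. Hence $p(R)\ge cR^{-\alpha}$.

**Step 3: solo steps.** Let $\Lambda_R$ count the steps from boundary states before time $T$. The function $S$ has drift $0$ in the interior and $\frac12$ on the boundary, and $S_T\le R+1$. So from any initial state with $S_0<R$,
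$$\mathbb E\Lambda_R=2(\mathbb ES_T-S_0)\le4R. \tag{4}$$
From $(1,1)$, the equality in (4) and Step 2 give $\mathbb E\Lambda_R\asymp R^{1-\alpha}$ for large $R$.

If $S_T=0$ then $\Lambda=\Lambda_R$. Thus
$$\mathbb E\min(\Lambda,R)\le\mathbb E\Lambda_R+Rp(R)\le CR^{1-\alpha}.$$
In the other direction, apply (4) and the strong Markov property at the $(R+1)$-st visit to the boundary. This gives $\mathbb E(\Lambda_R-R)^+\le4R\,\mathbb P(\Lambda_R>R)$. Since $\Lambda_R\le\Lambda$,
$$\mathbb E\Lambda_R\le\mathbb E\min(\Lambda,R)+4R\,\mathbb P(\Lambda>R)\le5\,\mathbb E\min(\Lambda,R).$$
This proves the lower bound. ∎

**Lemma 11.** *Given the past, the change $X$ of the offset during a free episode has a fixed symmetric law. Its characteristic function $\varphi$ takes values in $[0,1]$, and $1-\varphi(t)\asymp|t|^{2\alpha}$ for $0<|t|\le\pi$.*

**Proof.** The first card adds the same $\eta$ to both coordinates. Each solo step adds $\eta$ or $-\eta$ to their difference, according to which walker is on the spine. The variables $\eta$ are symmetric and independent of the heights. So, given $\Lambda$, the variable $X$ is a sum of $\Lambda$ independent lazy steps.

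Put $\sigma=\sin^2(t/2)\asymp t^2$. A lazy step has characteristic function $1-\sigma$, so $\varphi(t)=\mathbb E(1-\sigma)^\Lambda$. We also have
$$(1-e^{-1})\min(\sigma\Lambda,1)\le1-(1-\sigma)^\Lambda\le\min(\sigma\Lambda,1).$$
Lemma 10 now gives $1-\varphi(t)\asymp\sigma\,\mathbb E\min(\Lambda,1/\sigma)\asymp\sigma^\alpha$. ∎

### 4.3 Proof of Theorem 8

The case $d=0$ is trivial, so assume $d\ne0$. Over consecutive locked episodes the two coordinates take the same lazy steps, and the lazy walk is recurrent. Hence, while the offset is nonzero, another free episode almost surely occurs. Once the offset is zero, all episodes are locked and the walkers almost surely reach the origin together.

Let $\tau$ be the number of free episodes until the offset is zero. We have shown that, almost surely, $\mu_d<\infty$ if and only if $\tau<\infty$. Clearly $\mu_d\ge\tau$. By Lemma 11, $\tau$ is the hitting time of $0$ for a random walk that starts at $d$ and has independent steps $X_1,X_2,\dots$ distributed as $X$.

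We use the Fourier method of Chung and Fuchs [3]. For $N\ge2$ and $s=1-1/N$, put
$$G_s(x)=\sum_{k\ge0}s^k\,\mathbb P(X_1+\dots+X_k=x)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\cos(xt)}{1-s\varphi(t)}\,dt .$$
The strong Markov property, symmetry and Lemma 11 give
$$\mathbb E s^\tau=\frac{G_s(d)}{G_s(0)},\qquad 1-s\varphi(t)\asymp\frac1N+|t|^{2\alpha}. \tag{5}$$
In each part below, Lemma 9 converts the hypothesis on $\rho$ into one on $\alpha$.

(1) Here $2\alpha<1$, so $1/(1-\varphi)$ is integrable. Letting $s\to1$ in (5) gives $\mathbb P(\tau<\infty)=G_1(d)/G_1(0)$. This is less than $1$ because $\cos(dt)<1$ almost everywhere. It tends to $0$ by the Riemann–Lebesgue lemma.

(2) Here $1\le2\alpha<2$, so $G_s(0)\to\infty$ as $s\to1$. On the other hand,
$$G_s(0)-G_s(d)\le C\int_0^\pi\min(1,d^2t^2)\,t^{-2\alpha}\,dt<\infty \tag{6}$$
uniformly in $s$. Thus $\mathbb Es^\tau\to1$, and $\tau$ is almost surely finite.

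(3) Here $2\alpha=1$. Take $N=n^2$. By (5) we have $G_s(0)\le C\log n$ and
$$G_s(0)-G_s(d)\ge c\int_{1/d}^{\pi}\frac{1-\cos(dt)}t\,dt\ge c'\log d .$$
Also $\mathbb Es^\tau\ge s^n\,\mathbb P(\tau\le n)\ge\mathbb P(\tau\le n)-1/n$. Therefore
$$\mathbb P(\mu_d>n)\ge\mathbb P(\tau>n)\ge1-\mathbb Es^\tau-\frac1n\ge c''\,\frac{\log d}{\log n}-\frac1n .$$

(4) Here $1<2\alpha<2$. For $|d|\le m$, the integral in (6) is at most $Cm^{2\alpha-1}$. Integrating over $|t|\le N^{-1/(2\alpha)}$ shows that $G_s(0)\ge cN^{1-1/(2\alpha)}$. With $N=m^2$ we obtain
$$\mathbb P(\tau>m^2)\le\frac{1-\mathbb Es^\tau}{1-s^N}\le Cm^{(2\alpha-1)(1-1/\alpha)}\longrightarrow0. \tag{7}$$

It remains to convert episodes into time. A *cycle* begins with a free episode and ends at the next moment when both walkers are on the spine and at least one is at the origin. The cycles follow one another from time $0$, and $\mu_d$ is the end of cycle number $\tau$.

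Let $Y$ be the number of steps that the second walker takes from the spine during a cycle. The free episode contributes at most $\Lambda+1$, and each locked episode contributes one. The walker that began the cycle at the origin ends the free episode with $|z|\le\Lambda+1$. The cycle is over by the time its lazy walk reaches $0$. By Fact 3 and Lemma 10, given the past and for $t\ge1$,
$$\mathbb P(Y>2t)\le\mathbb P(\Lambda+1>t)+\mathbb E\min\Bigl(1,\frac{C(\Lambda+1)}{\sqrt t}\Bigr)\le C'\,\frac{\mathbb E\min(\Lambda+1,\sqrt t)}{\sqrt t}\le C''t^{-1/4}.$$

Take $t=m^{10}$. Except with probability $O(m^{-1/2})$, none of the first $m^2$ cycles has $Y>2m^{10}$. By (7), with probability $1-o(1)$ the second walker takes at most $2m^{12}$ steps from the spine before time $\mu_d$. Its height is a reflected walk, and $\mathbb P(V(m^{25})\le2m^{12})=O(m^{-1/2})$ by Fact 3. So $\mu_d\le m^{25}$ with probability $1-o(1)$, uniformly for $|d|\le m$. ∎

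## 5 Pushdown Automata

We now turn a random binary string into cards whose correlation records the behavior of a two-counter machine $M$. A walker needs at most one coordinate of $\xi$ at each step. We let each coordinate depend on at most one counter of $M$, so that one stack suffices.

### 5.1 Reading Cards from the Input

For $k=1,2$, let $K_k\subseteq I^*$ consist of the sequences of transitions that form a path from the start state to a halting state and whose operations on counter $k$ are legal, starting from zero. Operations on the other counter are ignored. Membership in $K_k$ can be tested deterministically with one counter. The set $K_1\cap K_2$ consists of the run of $M$ if $M$ halts, and is empty otherwise. Put $\operatorname{sgn}(w)=-1$ if $w$ ends with a transition into *no*, and $\operatorname{sgn}(w)=1$ otherwise.

To *draw* from a finite set, fix binary codes of equal length for its elements, and read blocks of that length until one is a code. On fair random bits the result is uniform.

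**Definition 12 (Round).** A *round* is a binary string made of three consecutive parts.

1. A single bit, called the *label*.
2. A draw of a *header* from the set of all tuples consisting of five signs $c_0,\dots,c_4\in\{-1,1\}$, a mode in $\{1,\dots,9\}$, an ordered pair $(j_1,j_2)$ of distinct tooth numbers, two tooth numbers $e_0,e_1$, and two bits $b,b'$.
3. Draws from $I\cup\{\mathsf{end}\}$ up to the first $\mathsf{end}$. The earlier draws spell a string $w\in I^*$.

The card of the round is $(\xi,e_0,e_1,b-b')$, with $\xi$ defined as follows. In mode $1$, every $\xi_j$ equals $c_0$. In the other modes,
$$\xi_j=\begin{cases}c_0&\text{if }j=j_1\text{ and }w\in K_1,\\ c_0\operatorname{sgn}(w)&\text{if }j=j_2\text{ and }w\in K_2,\\ c_j&\text{otherwise.}\end{cases}$$

The rounds form a regular prefix code. An infinite sequence of fair bits almost surely splits into rounds. These are independent and identically distributed, and their expected length is finite.

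**Proposition 13.** *The card of a random round satisfies Definition 7 for some $\rho\in(0,1)$. We have $\rho>1/9$ if $M$ answers yes, $\rho<1/9$ if $M$ answers no, and $\rho=1/9$ if $M$ does not halt.*

**Proof.** The four parts of the card are independent, and $e_0$, $e_1$ and $b-b'$ have the required laws. Condition on the mode, on $(j_1,j_2)$ and on $w$. Each $\xi_j$ is then a fair sign.

Let $j\ne k$. In mode $1$ we have $\xi_j\xi_k=1$. In another mode, $\xi_j$ and $\xi_k$ are conditionally independent unless $\{j,k\}=\{j_1,j_2\}$ and $w\in K_1\cap K_2$. In that case their product is $\operatorname{sgn}(w)$. Hence
$$\mathbb E\xi_j\xi_k=\frac19+\frac89\cdot\frac16\sum_{w\in K_1\cap K_2}\frac{\operatorname{sgn}(w)}{(|I|+1)^{|w|+1}}.$$
If $M$ does not halt, the sum is empty. Otherwise it has one term, of absolute value at most $1/2$, which is positive for yes and negative for no. ∎

**Proposition 14.** *From $M$ one can construct a DPDA that reads rounds and moves a walker by their cards. Between rounds its stack is $\bot Z^{|z|}H^h$, and its finite control holds the sign of $z$ and the tooth number.*

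**Proof.** The top symbol shows whether the walker is on a tooth, at the origin, or elsewhere on the spine. The finite control parses the round and stores its header.

On the spine, the header determines the move. On tooth $j$, only $\xi_j$ is needed. Since $j_1\ne j_2$, this requires at most one of the tests $w\in K_1$ and $w\in K_2$, and the header says which. The automaton keeps the counter for that test on top of the stack, using a new symbol. If the test fails, it records the failure and reads on to the end of the round. It then removes the counter by $\epsilon$-moves. Finally it moves the walker, which changes a bounded number of symbols at the top of the stack. ∎

### 5.2 Proof of Theorem 4

Add a flag, initially $0$, to the automaton of Proposition 14. Whenever a round begins with the walker at the origin, the flag is set to that round's label as soon as the label is read. A string is accepted if the flag is $1$ at its end, which may be in the middle of a round. Let $A$ be the language accepted when the walker starts on the spine at $z=1$. Let $B$ be the language accepted when it starts at the origin.

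Give both automata the same infinite sequence of fair bits, and put $\theta=\mathbb P(\mu_1=\infty)$. Among the rounds whose labels lie in the first $n$ bits, let $a_n$ be the index of the last one that the first walker begins at the origin. Define $b_n$ in the same way for the second walker. Both indices are defined with probability tending to $1$. They are equal exactly when the walkers have met at the origin by the start of one of these rounds. Thus $\mathbb P(a_n=b_n)\to1-\theta$.

Condition on the contents of all rounds apart from their labels. This determines the round boundaries, both walks, $a_n$ and $b_n$. The labels remain independent fair bits. So the two flags are the same fair bit if $a_n=b_n$, and independent fair bits if $a_n\ne b_n$.

It follows that $A$ and $B$ each have density $1/2$, and that $A\triangle B$ has density $\delta=\theta/2$. Then $A\cup B$ has density $(1+\delta)/2$, and $J'_n(A,B)\to2\delta/(1+\delta)$. Fact 1 gives part (1). By Theorem 8(1) and (2), $\theta>0$ exactly when $\rho<1/9$. Proposition 13 now gives part (2). ∎

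### 5.3 Proof of Theorem 5

We let the initial offset grow slowly with the length of the input. Below the threshold, a large offset makes a meeting unlikely. Above it, a slowly growing offset still leaves enough time to meet.

**Lemma 15.** *There is a function $d:\{0,1\}^*\to\mathbb N$, with $d(u)\le|u|$, such that a DPDA reading $u\#$ can finish with stack $\bot Z^{d(u)}$. For $u$ uniform in $\{0,1\}^\ell$,*
$$\mathbb E\,d(u)\le C\ell^{1/64},\qquad\text{and}\qquad \mathbb P\bigl(d(u)\ge\ell^{1/729}\bigr)\to1\ \text{ as }\ell\to\infty .$$

**Proof.** Keep counters $n_1,\dots,n_7$, initially zero, on the stack as $\bot Z^{n_7}P_6^{n_6}\cdots P_1^{n_1}$. On reading a bit, let $j$ be the least index in $\{1,\dots,6\}$ with $n_j>0$, or let $j=7$ if there is none. The top symbol reveals $j$.

If $j\le6$, change $n_j$ by $\pm1$ according to the bit. If $j=7$, increment $n_7$. In both cases, set $n_1,\dots,n_{j-1}$ to $1$, and say that counters $1,\dots,j$ have *ticked*. On reading $\#$, pop all the symbols $P_k$. Let $d(u)$ be the final value of $n_7$.

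For $k\le6$, counter $k$ performs a reflected walk when observed at its own ticks. Counter $k+1$ ticks exactly when counter $k$ ticks from the value $0$. Each bit is used by at most one counter, so we may supply the counters from independent sequences of fair bits. If $N_k$ is the number of ticks of counter $k$, then
$$N_1=\ell,\qquad N_{k+1}=V_k(N_k),\qquad d(u)=N_7,$$
where $V_1,\dots,V_6$ are independent copies of $V$.

Fact 3 and Jensen's inequality give $\mathbb EN_{k+1}\le C\sqrt{\mathbb EN_k}$. Fact 3 also gives $\mathbb P(V(t)\le t^{1/3})\to0$. Applying each estimate six times proves the two claims. ∎

Consider strings $u\#v\#v'$ in which $u$ and $v'$ are arbitrary binary strings and $v$ is a possibly empty concatenation of rounds.

- The string belongs to $A'$ if the cards of $v$ take a walker from the spine position $d(u)$ to the origin.
- The string belongs to $B'$ if the cards of $v$ take a walker from the origin to the origin.

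Lemma 15 and Proposition 14 provide DPDAs for both languages. Both contain $\#\#\{0,1\}^*$, so both are infinite.

We first count their strings. Start a walker at the origin and feed it fair bits. Let $U(t)$ be the expected number of $k\in\{0,\dots,t\}$ such that the first $k$ bits are a concatenation of rounds leaving the walker at the origin. Put $U(t)=0$ for $-\infty\le t<0$, and let $\Gamma_n=\sum_{t=0}^nU(t)$.

The function $U$ is nondecreasing. The strong Markov property gives $U(n)\le U(t)+U(n-t)$ for $0\le t\le n$. Summing over $t$ yields
$$U(n)\le\frac{2\Gamma_n}{n+1}. \tag{8}$$

Let $u$ be uniform in $\{0,1\}^\ell$ and independent of the bit sequence. Let $\nu_\ell$ be the number of bits in the first $\mu_{d(u)}$ rounds, which is infinite if the walkers never meet. Summing over $|u|=\ell$ and over $|v|$, we get
$$|W_{n+2}(B')|=2^n\Gamma_n,\qquad |W_{n+2}(A')|\le2^n\Gamma_n,\qquad |W_{n+2}(A'\cap B')|=2^n\sum_{\ell=0}^n\mathbb E\,U(n-\ell-\nu_\ell).$$
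The second relation uses the strong Markov property at the first walker's first visit to the origin. The third uses it at the meeting time. With $q_n=\Gamma_n^{-1}\sum_{\ell=0}^n\mathbb E\,U(n-\ell-\nu_\ell)$, these relations imply
$$1-q_n\le J'_{n+2}(A',B')\le2(1-q_n). \tag{9}$$

**Case 1: $M$ answers yes.** Then $\rho>1/9$. Put $m=\lfloor n^{1/60}\rfloor$ and $k=\lfloor\sqrt n\rfloor$. Each of the following has probability $1-o(1)$, uniformly in $\ell\le n$:

- $d(u)\le m$, by Lemma 15 and Markov's inequality;
- $\mu_{d(u)}\le m^{25}$, by the previous item and Theorem 8(4);
- the first $m^{25}$ rounds contain at most $m^{26}\le k$ bits, by Markov's inequality.

Thus $\mathbb P(\nu_\ell\le k)\to1$ uniformly in $\ell\le n$. By (8),
$$q_n\ge(1-o(1))\,\frac{\Gamma_{n-k}}{\Gamma_n}\ge(1-o(1))\Bigl(1-\frac{kU(n)}{\Gamma_n}\Bigr)\longrightarrow1 .$$
So $J'_n(A',B')\to0$ by (9).

For the other two cases, note that the terms with $\ell<\sqrt n$ contribute $o(1)$ to $q_n$, by (8). Every round contains at least one bit, so $\nu_\ell\ge\mu_{d(u)}$. Hence
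$$q_n\le\max_{\sqrt n\le\ell\le n}\mathbb P(\mu_{d(u)}\le n)+o(1). \tag{10}$$
By Lemma 15, uniformly in this range of $\ell$, we have $n^{1/1458}\le d(u)\le n$ with probability $1-o(1)$.

**Case 2: $M$ answers no.** Then $\rho<1/9$. Theorem 8(1) and (10) give $q_n\to0$. So $J'_n(A',B')\to1$ by (9).

**Case 3: $M$ does not halt.** Then $\rho=1/9$. Theorem 8(3) and (10) give $\limsup q_n\le1-c/1458$. So $\liminf J'_n(A',B')>0$ by (9).

The statements about $J_C$ follow from Fact 1. ∎

**Remark 16.** Entropy does not distinguish the three cases. For every $M$, the intersection $A'\cap B'$ contains $\#\#\{0,1\}^*$, and $A'\triangle B'$ contains $0\#\#\{0,1\}^*$. Hence the two languages, their union, their intersection and their symmetric difference all have entropy $1$, where $h(L)=\lim_n\frac1n\log_2|W_{\le n}(L)|$ as in [12].

## 6 Conclusion and Future Work

Exact equivalence of DPDAs is decidable, but we have shown that almost-everywhere equivalence is not. We have also shown that no always-halting algorithm separates Cesàro Jaccard distance $0$ from distance $1$. Existence and computability, the first two requirements of [12], therefore cannot both hold for $J_C$ on deterministic context-free languages.

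Several questions are left open. The first is whether $J_C$ exists for every pair of DPDAs. We have not proved that it exists in case (3) of Theorem 5, which is why Corollary 6(2) concerns algorithms that halt on all inputs. The second is whether the density of a symmetric difference can be approximated, since Theorem 4 only rules out testing it for zero. The third is whether our results hold for real-time automata, as we use $\epsilon$-moves to discard counters.

Finally, the entropy distance $h(L_1\triangle L_2)/h(L_1\cup L_2)$ of [12] equals $1$ on all the pairs in Theorem 5, by Remark 16. Whether that distance exists and can be approximated for all pairs of DPDAs will require a different method.
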